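# A Geometric-Mean Barrier for Entrywise-Constrained Convex Estimation in Gaussian Noise, with Application to a Sparse-plus-Low-Rank Quadratic Discriminant Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Liu, Lu and Yuan proposed to estimate the difference of two $d\times d$ precision matrices by minimizing an $\ell_1$ norm plus a nuclear norm under an entrywise bound on the residual. We ask how accurate this model can be when it is tuned optimally. We consider $n$ Gaussian observations per class, with $n\to\infty$, covariance matrices tending to the identity, and a difference of order $n^{-1/2}$. Suppose the low-rank part has bounded incoherence and rank at most $\rho$, where $2\le\rho\le cd^{1/3}$, and the sparse part has at most $(\rho d)^{1/4}$ nonzero entries per row. Then the best worst-case squared Frobenius error, in probability, has order $\rho^{1/2}d^{3/2}/(n\log d)$. On the low-rank examples giving the lower bound, a spectral method achieves $\rho d/n$.

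The loss comes from a general, nonasymptotic obstruction. Observe $N$ coordinates in well-conditioned Gaussian noise, and minimize any fixed convex function over a cube centered at the data, breaking ties by least norm. On every incoherent subspace of dimension $k\le cN/\log^2N$, there is a signal for which the squared error is at least of order $\sqrt{kN}/\log(N/k)$, except with probability exponentially small in $k$.

**Keywords.** Convex Programming, Quadratic Discriminant Analysis, Dantzig Selector, Nuclear Norm, Active Constraints, Lower Bounds.

## 1 Introduction

We consider two independent samples of size $n$ from $\mathcal N(0,\Sigma_1)$ and $\mathcal N(0,\Sigma_2)$ in $\mathbb R^d$, with sample covariance matrices $\hat\Sigma_1$ and $\hat\Sigma_2$. Quadratic discriminant analysis (QDA) requires an estimate of $\Delta=\Sigma_1^{-1}-\Sigma_2^{-1}$, which satisfies $\Sigma_1\Delta\Sigma_2=\Sigma_2-\Sigma_1$. For a sparse-plus-low-rank $\Delta$, He, Liu, Lu and Yuan [11, (6.11)] introduced the model

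$$\min\big\{\gamma\|S\|_1+\|R\|_*\ \big|\ \|\hat\Sigma_1(S+R)\hat\Sigma_2-(\hat\Sigma_2-\hat\Sigma_1)\|_\infty\le r\big\}.\tag{1.1}$$

Here $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms, and $\|\cdot\|_*$ is the nuclear norm. If $(\hat S,\hat R)$ solves (1.1), we call $\hat\Delta=\hat S+\hat R$ an *output*. In [11], the model is solved by a Peaceman-Rachford splitting method, and its statistical error is not analyzed.

Without $R$, the model is a Dantzig selector [8]. This case was studied in [20, 5], where a difference with $s$ nonzero entries is estimated, under suitable conditions, with squared error $O(s\log d/n)$. For low-rank matrices, the Dantzig selector of [7] bounds the residual in operator norm. For sparse-plus-low-rank matrices, the rate $(s\log d+\rho d)/n$ is attained under regularity conditions by methods based on quadratic losses; see [1], and [15] for differences of precision matrices. The model (1.1) differs from these methods in seeking a dense component through an entrywise constraint alone. It is natural to ask how much accuracy this costs, and whether another objective function would recover it.

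Our first purpose is to identify the cost of the constraint. Let $y=\theta+\xi\in\mathbb R^N$, where $\xi$ is centered Gaussian noise whose covariance has eigenvalues of order one, and consider

$$\min\{\Omega(x)\mid\|x-y\|_\infty\le t\}.\tag{1.2}$$

Suppose $\theta$ lies in a known incoherent subspace of dimension $k\le cN/\log^2N$. Orthogonal projection has squared error of order $k$, and the raw data have squared error of order $N$. We show that, for every convex $\Omega$ and every $t$, the least-norm solution of (1.2) has worst-case squared error at least of order

$$\sqrt{kN}\,/\log(N/k).$$

The objective may be designed with full knowledge of the subspace.

Our second purpose is to find the exact order of the error of (1.1). Put

$$\sigma=\sqrt{2/n},\qquad \Psi=\frac{\rho^{1/2}d^{3/2}}{\log(d/\rho)}.\tag{1.3}$$

We let $n\to\infty$ with $d$ fixed, $\Sigma_1\to I$ and $\Delta/\sigma$ convergent; our constants do not depend on $d$. Suppose the limit is the sum of a $\mu$-incoherent matrix of rank at most $\rho$, where $\mu^2\rho^3\le cd$, and a matrix with at most $(\rho d)^{1/4}$ nonzero entries per row. We give a tuning for which every output has squared error $O(\sigma^2\Psi)$ with high probability.

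Conversely, for $\rho\ge2$ this order cannot be improved. This remains true if an oracle chooses the best output over a prescribed list of exponentially many tunings. The optimal tuning is unusual, since the true $\Delta$ violates about $\rho^{1/2}d^{3/2}$ of the constraints. A tolerance that safely exceeds the noise gives a worst-case error of order at least $\sigma^2d^2\log d$.

The closest lower bounds that we know for whole classes of regularizers are those of [9, 19]. They concern penalized least squares and do not cover (1.2). Our proof starts from the familiar fact that a convex program is determined by its active constraints; see, e.g., [6]. We combine it with two opposite deformations of the data. This device comes from Pfister's proof of the Mermin-Wagner theorem [16] and its extensions to hard constraints [17, 14]. For the upper bound, eliminating $S$ produces Vapnik's insensitive loss [18]. We then use the usual localization and contraction arguments for Lipschitz losses, as in [2], with a reweighting that exploits how rarely the noise reaches the tolerance.

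The rest of this paper is organized as follows. Section 2 reduces (1.1) to a Gaussian problem. Section 3 proves the general lower bound, and Section 4 proves the matching bounds for (1.1). Section 5 gives an example with a large tolerance, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Some Notation and Known Inequalities

Throughout, $d\ge2$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms. The symmetric random matrix $W$ has independent entries on and above the diagonal, distributed as $\mathcal N(0,2)$ and $\mathcal N(0,1)$ respectively.

For $\rho,\mu\ge1$, let $\mathcal C(\rho,\mu)$ consist of the sums $S+R$ of symmetric matrices such that:

- $R$ has rank at most $\rho$, and the projection $\Pi$ onto its range satisfies $\Pi_{ii}\le\mu\rho/d$ for all $i$;
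- $S$ has at most $(\rho d)^{1/4}$ nonzero entries in each row.

We use Gaussian concentration and Hoeffding's inequality [4], symmetrization and contraction [12], and the following two results.

**(F1)** If a $d\times d$ matrix $M$ has independent, symmetrically distributed entries bounded by $b$, and the variances in each row and column sum to at most $v$, then $\mathbb E\|M\|_{\rm op}\le C(\sqrt v+b\sqrt{\log d})$. See [3].

**(F2)** Let $\mathcal Z=\sup_H|\sum_eX_e(H)|$, where the $X_e$ are independent, centered, separable processes bounded by $b$. If $\sum_e\operatorname{Var}X_e(H)\le v$ for all $H$, then $\mathcal Z\le C(\mathbb E\mathcal Z+\sqrt{vu}+bu)$ with probability at least $1-e^{-u}$. See [13].

### 2.2 The Gaussian Limit of (1.1)

The objective of (1.1) induces the norm

$$\Omega_\gamma(X)=\min_{S+R=X}\{\gamma\|S\|_1+\|R\|_*\}=\max\{\langle Z,X\rangle\mid\|Z\|_\infty\le\gamma,\ \|Z\|_{\rm op}\le1\}.\tag{2.1}$$

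We always write $r=\sigma t$, and call $(\gamma,t)\in(0,\infty)\times[0,\infty)$ a *tuning*. The limiting problem is

$$\min\{\Omega_\gamma(X)\mid\|\Sigma X\Sigma-Y\|_\infty\le t\},\qquad Y=\Theta+\Sigma^{1/2}W\Sigma^{1/2}.\tag{2.2}$$

**Lemma 2.1** *Fix $d$ and a tuning. Suppose that $\Sigma_1\to\Sigma\succ0$ and $(\Sigma_2-\Sigma_1)/\sigma\to\Theta$ as $n\to\infty$. For every closed set $\mathcal F$,*

$$\limsup_{n\to\infty}\mathbb P(\hat\Delta/\sigma\in\mathcal F\text{ for some output})\le\mathbb P(\text{(2.2) has a solution in }\mathcal F).$$

*Proof:* Put $Y_n=(\hat\Sigma_2-\hat\Sigma_1)/\sigma$. For $n\ge d$, the rescaled outputs are almost surely the minimizers of $\Omega_\gamma$ over

$$\hat\Sigma_1^{-1}\big(Y_n+[-t,t]^{d\times d}\big)\hat\Sigma_2^{-1}.$$

This compact set depends continuously on $(\hat\Sigma_1,\hat\Sigma_2,Y_n)$. By Berge's maximum theorem, the triples admitting a minimizer in $\mathcal F$ form a closed subset of the triples with invertible first two components. The central limit theorem gives $(\hat\Sigma_1,\hat\Sigma_2,Y_n)\Rightarrow(\Sigma,\Sigma,Y)$, and the portmanteau theorem applies. □

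A *local sequence with limit $\Theta$* is a sequence of covariance pairs with $\Sigma_1\to I$ and $\Delta/\sigma\to\Theta$. Equivalently, it satisfies the hypothesis of Lemma 2.1 with $\Sigma=I$.

## 3 A Lower Bound for All Convex Objectives

In this section, $\Omega:\mathbb R^N\to\mathbb R$ is convex, $t\ge0$, and $\mathcal S(y)$ is the solution set of (1.2). Under $\mathbb P_\theta$ we have $y=\theta+\xi$, where

$$\xi\sim\mathcal N(0,K),\qquad\kappa^{-1}I\preceq K\preceq\kappa I.$$

Constants may depend on $\kappa$ only.

Fix a center $x^0\in\mathbb R^N$, and let $x(y)$ be the point of $\mathcal S(y)$ nearest to $x^0$. This map is Borel: it is the pointwise limit, as $\varepsilon\downarrow0$, of the continuous solution maps for the objectives $\Omega+\varepsilon\|\cdot-x^0\|^2$. For $\delta\in(0,1]$, define the active and nearly active sets

$$A(y)=\{i:|y_i-x_i(y)|=t\},\qquad A_\delta(y)=\{i:|y_i-x_i(y)|\ge t-\delta\}.$$

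We first record that inactive observations can be moved without changing the solution.

**Lemma 3.1** *Suppose $y'_i=y_i$ for $i\in A(y)$, and $|y'_i-x_i(y)|<t$ for $i\notin A(y)$. Then $x(y')=x(y)$ and $A(y')=A(y)$.*

*Proof:* The point $x=x(y)$ is feasible for $y'$. If $x'$ is feasible for $y'$, then $x+\varepsilon(x'-x)$ is feasible for $y$ for small $\varepsilon>0$. Convexity therefore excludes $\Omega(x')<\Omega(x)$. It also excludes $\Omega(x')=\Omega(x)$ with $\|x'-x^0\|<\|x-x^0\|$. Hence $x(y')=x$, and the active sets agree. □

We call the set of all $y'$ in Lemma 3.1 the *cell* of $y$. The cells partition $\mathbb R^N$. By moving the data within cells, we can shift the mean at a cost that involves only the nearly active coordinates.

**Lemma 3.2** *Let $G=\{y:x(y)\in\mathcal F\}$ for a Borel set $\mathcal F$, and let $\|h\|_\infty\le\delta/2$. Then*

$$\frac{\mathbb P_{\theta+h}(G)+\mathbb P_{\theta-h}(G)}2\ge\mathbb E_\theta\Big[\mathbf 1_G\exp\Big(-\frac{2\kappa}{\delta^2}\sum_{i\in A_\delta(y)}h_i^2\Big)\Big].\tag{3.1}$$

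*Proof:* Let $\chi(u)=\min\{1,(t-|u|)_+/\delta\}$, and define

$$(T_hy)_i=y_i+h_i\chi(y_i-x_i(y)),\qquad J_h(y)=\prod_{i\notin A(y)}\big(1+h_i\chi'(y_i-x_i(y))\big).$$

Each map $u\mapsto u+h_i\chi(u)$ is an increasing piecewise linear bijection of $[-t,t]$ that fixes the endpoints. Thus $T_h$ maps each cell onto itself and preserves $G$.

Fix an index set $A$ and the coordinates $y_A$. The corresponding section of $\{y:A(y)=A\}$ is a disjoint union of open boxes, and $x(\cdot)$ is constant on each of them. On such a box, $T_h$ has Jacobian $J_h$. We change variables in each box, integrate over $y_A$, and sum over $A$. With $f$ the density of $\xi$, this gives

$$\mathbb P_{\theta\pm h}(G)=\int_Gf(y-\theta\mp g(y))\,J_{\pm h}(y)\,dy,\qquad g_i(y)=h_i\big(1-\chi(y_i-x_i(y))\big).$$

The geometric mean of the two integrands is

$$f(y-\theta)\,e^{-g^TK^{-1}g/2}\prod_{i\notin A(y)}\big(1-h_i^2\chi'(y_i-x_i(y))^2\big)^{1/2}.$$

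Both $g_i$ and $\chi'(y_i-x_i(y))$ vanish for $i\notin A_\delta(y)$. Moreover, $|g_i|\le|h_i|$, $|\chi'|\le1/\delta$, and $\sqrt{1-u}\ge e^{-u}$ on $[0,1/4]$. Since $\kappa/2+\delta^{-2}\le2\kappa\delta^{-2}$, the arithmetic-geometric mean inequality yields (3.1). □

Next we show that an accurate solution has few nearly active constraints, whatever the value of $t$.

**Lemma 3.3** *Let $1\le k\le N/e$, $\delta^{-2}=\log(N/k)$ and $D\ge k$. Outside an event of $\mathbb P_\theta$-probability at most $4e^{-k}$,*

$$\|x(y)-\theta\|^2\le D\quad\Longrightarrow\quad|A_\delta(y)|\le CD/\delta^2.$$

*Proof:* Let $m_i(u)=\mathbb E(|\xi_i|-u)_+^2$. We claim that

$$m_i(t-3\delta)\le Cm_i(t)+Ce^{-1/\delta^2}.\tag{3.2}$$

For $u\ge0$, the Gaussian tail integral shows that $m_i(u)$ is within constant factors of $(1+u)^{-3}e^{-u^2/(2K_{ii})}$. There are three cases.

- If $t\le3$, then $m_i(t)\ge c$ and $m_i(t-3\delta)\le C$.
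- If $3\le t\le3+\sqrt{2\kappa}/\delta$, then $m_i(t-3\delta)/m_i(t)\le Ce^{3\kappa\delta t}\le C$.
- If $t\ge3+\sqrt{2\kappa}/\delta$, then $m_i(t-3\delta)\le Ce^{-1/\delta^2}$.

This proves (3.2).

Put $E_u=\big(\sum_i(|\xi_i|-u)_+^2\big)^{1/2}$, a 1-Lipschitz function of $\xi$. With probability at least $1-2e^{-k}$, it is within $C\sqrt k$ of $(\mathbb EE_u^2)^{1/2}$. Apply this for $u=t$ and $u=t-3\delta$. Since $Ne^{-1/\delta^2}=k$, (3.2) gives

$$E_{t-3\delta}^2\le C(E_t^2+k).$$

Now suppose that $H=x(y)-\theta$ satisfies $\|H\|^2\le D$. Feasibility gives $|\xi_i-H_i|\le t$, so $E_t^2\le D$. If $i\in A_\delta(y)$, then $|\xi_i|\ge t-2\delta$ or $|H_i|\ge\delta$. Consequently, $\delta^2|A_\delta(y)|\le E_{t-3\delta}^2+D\le CD$. □

We are now ready to prove the lower bound. Its second part allows an arbitrary choice among solutions, which we will need for (1.1).

**Theorem 3.4** *There is $c_*=c_*(\kappa)>0$ with the following property. Let $N\ge3$, and let $O\in\mathbb R^{N\times k}$ have orthonormal columns and squared row norms at most $\mu k/N$. Assume $\mu k\log^2N\le c_*^2N$. For any $\theta^0\in\mathbb R^N$, put*

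$$D=\frac{c_*\sqrt{kN/\mu}}{\log(N/k)},\qquad b=6\sqrt{D/k},\qquad\mathcal G=\big\{\theta^0+bOw:w\in\{1,\dots,64\}^k\big\}.$$

*For every convex $\Omega$ and every $t\ge0$, the following hold.*

*(a) The least-norm solution $\hat x$ of (1.2) satisfies*

$$\frac1{|\mathcal G|}\sum_{\theta\in\mathcal G}\mathbb P_\theta\big(\|\hat x-\theta\|^2\le D\big)\le6e^{-k/16}.\tag{3.3}$$

*(b) Suppose that, for almost every $y$, any two points of $\mathcal G$ within $\sqrt D$ of $\mathcal S(y)$ are within $6\sqrt D$ of each other. Then (3.3) holds with $\operatorname{dist}(\theta,\mathcal S(y))$ in place of $\|\hat x-\theta\|$.*

*Proof:* For $\theta\in\mathcal G$, use the center $x^0=0$ in (a) and $x^0=\theta$ in (b). The event to be bounded is then $G_\theta=\{y:\|x(y)-\theta\|^2\le D\}$. In both cases, for almost every $y$,

$$y\in G_\theta\cap G_{\theta'}\quad\Longrightarrow\quad\|\theta-\theta'\|^2\le36D=b^2k.\tag{3.4}$$

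Let $\delta^{-2}=\log(N/k)$. For small $c_*$, the hypotheses give $k\le N/e$ and $D\ge k$. Let $z$ be uniform on $\{-1,1\}^k$, and put $h=bOz$. Each $h_i$ is a Rademacher sum with variance at most $36\mu D/N$. By Hoeffding's inequality,

$$\mathbb P_z(\|h\|_\infty>\delta/2)\le2N\exp\Big(-\frac{\sqrt{N/(\mu k)}}{288c_*}\Big)\le2N^{1-1/(288c_*^2)}\le\frac14.$$

If $y\in G_\theta$ lies outside the exceptional event of Lemma 3.3, then

$$\mathbb E_z\frac{2\kappa}{\delta^2}\sum_{i\in A_\delta(y)}h_i^2\le\frac{C\mu D^2}{\delta^4N}=Cc_*^2k\le\frac k{128}.$$

By Markov's inequality, for each such $y$ at least half of the vectors $z$ satisfy $\|h\|_\infty\le\delta/2$ and make the exponential in (3.1) at least $e^{-k/32}$. Averaging (3.1) over the $z$ with $\|h\|_\infty\le\delta/2$, and using the symmetry $z\mapsto-z$, we obtain

$$\mathbb P_\theta(G_\theta)\le4e^{-k}+2e^{k/32}\,\mathbb E_z\mathbb P_{\theta+bOz}(G_\theta).\tag{3.5}$$

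The points $\theta^+=\theta+bOz$ belong to a grid of $66^k$ points. Fix $\theta^+$ and a point $y$ at which (3.4) holds. Consider the vectors $z$ for which $\theta=\theta^+-bOz$ lies in $\mathcal G$ and $y\in G_\theta$. By (3.4), any two of them differ in at most $k/4$ positions. They thus lie in a Hamming ball of radius $k/4$, which contains at most a fraction $e^{-k/8}$ of the cube. Hence

$$\sum_{\theta\in\mathcal G}\mathbb E_z\mathbb P_{\theta+bOz}(G_\theta)\le66^ke^{-k/8}.$$

Since $66/64\le e^{1/32}$, averaging (3.5) over $\mathcal G$ proves both assertions. □

Some condition on ties is necessary. If $\Omega=0$ and $t$ is large, the solution set contains $\theta$ itself with high probability.

## 4 Worst-case Error of the QDA Model

### 4.1 The Upper Bound

Let $\varphi$ be the standard normal density. Define $p$, $t$ and $\nu$ by

$$p=\frac{\varphi(t)}t=\sqrt{\rho/d},\qquad\nu=\sqrt{pd}=(\rho d)^{1/4}.\tag{4.1}$$

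In this subsection we assume $\mu^2\rho^3\le cd$ for a sufficiently small $c$. Then $d$ is large, $p\le1/4$, and $t^2$, $\log d$ and $\log(d/\rho)$ have the same order.

Consider (2.2) with $\Sigma=I$ and $\Theta=S+R\in\mathcal C(\rho,\mu)$. For a given $\hat R$, the optimal $\hat S$ is obtained by soft thresholding $Y-\hat R$ at $t$. Thus $\hat H=\hat R-R$ minimizes

$$\Phi(H)=L(H)+\gamma^{-1}\|R+H\|_*,\qquad L(H)=\sum_{i,j}\ell(W_{ij}+S_{ij}-H_{ij}),$$

where $\ell(u)=(|u|-t)_+$. We do not assume that $H$ is symmetric. Write $H=H^\circ+H'$, where $H^\circ$ is obtained by clipping the entries of $H$ to $[-2t,2t]$.

The following lemma gives the growth of $L$. Its error term is of order $\nu$ per unit of nuclear norm, whereas the Lipschitz property of $\ell$ alone would give $\sqrt d$.

**Lemma 4.1** *There is an absolute constant $C_0$ such that, for each $a>0$, with probability at least $1-2e^{-\nu}$,*

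$$L(H)-L(0)\ge\tfrac14\big(\varphi(t)\|H^\circ\|_F^2+\|H'\|_1\big)-C_0\nu a\qquad\text{whenever }\|H\|_*\le a.$$

*Proof:* Define $\psi(u)=(|u|-2t)_+$ and $w(x)=\mathbf 1_{\{|x|\le t\}}\varphi(t)/\varphi(x)$. Then $0\le w\le1$. Put

$$g(x,u)=\tfrac12w(x)\ell(x-u)-\mathbf 1_{\{|x|>t\}}\big(u\operatorname{sign}x+\tfrac12\psi(u)\big).$$

We have

$$\ell(x-u)-\ell(x)\ge\tfrac12\psi(u)+g(x,u).\tag{4.2}$$

For $|x|\le t$ this follows from $\ell(x-u)\ge\psi(u)$, and for $|x|>t$ it is the subgradient inequality.

Let $\zeta$ be standard normal, so that $\mathbb P(|\zeta|>t)\le2p$. The weight $w$ turns its density into a constant on $[-t,t]$, which gives

$$\mathbb E[w(\zeta)\ell(\zeta-u)]=\varphi(t)\int_{-t}^t\ell(x-u)\,dx\ge\tfrac12\varphi(t)\min\{|u|,2t\}^2.$$

Consequently,

$$\tfrac12\psi(u)+\mathbb Eg(\zeta,u)\ge\tfrac14\big(\varphi(t)\min\{|u|,2t\}^2+\psi(u)\big).\tag{4.3}$$

The function $g(x,\cdot)$ vanishes at zero and is Lipschitz with constant $\Lambda(x)=\frac12w(x)+\frac32\mathbf 1_{\{|x|>t\}}\le\frac32$. Since

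$$\mathbb Ew(\zeta)^2=\varphi(t)\int_{-t}^te^{(x^2-t^2)/2}\,dx\le\frac{4\varphi(t)}t=4p,$$

we have $\mathbb E\Lambda(\zeta)^2\le6p$.

Let $\Gamma$ be the union of the diagonal and the support of $S$. Consider

$$\mathcal Z=\sup_{\|H\|_*\le a}\Big|\sum_{i<j,\ (i,j)\notin\Gamma}\big(g(W_{ij},H_{ij})-\mathbb Eg(W_{ij},H_{ij})\big)\Big|.$$

Let $M$ have entries $\varepsilon_{ij}\Lambda(W_{ij})$ at these positions and zeros elsewhere, with independent random signs $\varepsilon_{ij}$. Symmetrization, contraction conditionally on $W$, and (F1) give

$$\mathbb E\mathcal Z\le4a\,\mathbb E\|M\|_{\rm op}\le Ca(\sqrt{pd}+\sqrt{\log d})\le C\nu a.$$

The summands are bounded by $3a$, and their variances sum to at most $6pa^2$. By (F2), $\mathcal Z\le C\nu a$ with probability at least $1-e^{-\nu}$. The same holds for the positions $i>j$. Together with (4.2) and (4.3), this handles all entries outside $\Gamma$.

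On $\Gamma$, the increment of the loss is at least $-|H_{ij}|$, and the right-hand side of (4.3) at $u=H_{ij}$ is at most $|H_{ij}|/2$. Each row and column of $\Gamma$ has at most $2\nu$ elements. A sign matrix supported on $\Gamma$ therefore has operator norm at most $2\nu$, so $\sum_\Gamma|H_{ij}|\le2\nu a$. These entries add at most $3\nu a$ to the error term. □

**Theorem 4.2** *Let $\mu^2\rho^3\le cd$ and $\Theta\in\mathcal C(\rho,\mu)$. Choose $t$ by (4.1) and $\gamma=1/(2C_0\nu)$.*

*(a) With probability at least $1-1/d$, every solution $\hat X$ of (2.2) with $\Sigma=I$ satisfies $\|\hat X-\Theta\|_F^2\le C\Psi$.*

*(b) Along every local sequence with limit $\Theta$,*

$$\limsup_{n\to\infty}\mathbb P\big(\|\hat\Delta-\Delta\|_F^2>C\sigma^2\Psi\text{ for some output of (1.1)}\big)\le1/d.$$

*Proof:* Let $\Pi$ project onto the range of $R$. Deleting the off-diagonal blocks relative to $\Pi$ does not increase the nuclear norm. Hence

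$$\begin{aligned}\|R+H\|_*-\|R\|_*&\ge\|(I-\Pi)H(I-\Pi)\|_*-\|\Pi H\Pi\|_*\\&\ge\|H\|_*-2\|\Pi H\|_*-2\|H\Pi\|_*\\&\ge\|H\|_*-4\sqrt\rho\,\|H^\circ\|_F-4\sqrt{\mu\rho/d}\,\|H'\|_1.\end{aligned}\tag{4.4}$$

The last step uses $\operatorname{rank}\Pi\le\rho$ for $H^\circ$, and $\|\Pi e_ie_j^T\|_*\le\sqrt{\mu\rho/d}$ for each entry of $H'$.

Apply Lemma 4.1 with $a=256C_0\nu\rho/\varphi(t)$. For small $c$, we have

$$8C_0\nu\sqrt{\mu\rho/d}=8C_0(\mu^2\rho^3/d)^{1/4}\le\tfrac14.$$

By the choice of $a$, we also have

$$8C_0\nu\sqrt\rho\,\|H^\circ\|_F\le\tfrac18\varphi(t)\|H^\circ\|_F^2+\tfrac12C_0\nu a.$$

Adding $2C_0\nu$ times (4.4) to the inequality of Lemma 4.1, we find that for $\|H\|_*\le a$,

$$\Phi(H)-\Phi(0)\ge\tfrac18\varphi(t)\|H^\circ\|_F^2+2C_0\nu\|H\|_*-\tfrac32C_0\nu a.$$

The right-hand side is positive when $\|H\|_*=a$. By convexity, every minimizer $\hat H$ lies inside this ball. The same inequality then yields

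$$\|\hat H^\circ\|_F^2\le\frac{12C_0\nu a}{\varphi(t)}\le\frac{C\rho d}{pt^2}.$$

The entries of $\hat X-\Theta$ are $W_{ij}-\operatorname{clip}_{[-t,t]}(W_{ij}+S_{ij}-\hat H_{ij})$. Their absolute values are at most $\ell(W_{ij})+|\hat H^\circ_{ij}|$ outside $\Gamma$, and at most $|W_{ij}|+t$ on $\Gamma$.

We have $\mathbb E\ell(\zeta)^2\le4p/t^2$. By Gaussian concentration, with probability at least $1-2d^{-2}$,

$$\sum_{i\ne j}\ell(W_{ij})^2\le C(pd^2/t^2+\log d),\qquad\|W\|_\infty^2\le C\log d.$$

Since $|\Gamma|\le2\nu d$, we conclude that

$$\|\hat X-\Theta\|_F^2\le C\Big(\frac{pd^2}{t^2}+\frac{\rho d}{pt^2}+\nu d\log d\Big).\tag{4.5}$$

Each of the first two terms equals $\nu^2d/t^2$, which has the order of $\Psi$. The third is $O(\Psi)$ because $\log^2d\le C\nu$. This proves (a). Part (b) follows from Lemma 2.1 after enlarging $C$. □

The estimate (4.5) explains the exponent $3/2$. Its first term comes from the fraction, of order $p$, of the noise entries that exceed the tolerance and must be fitted. Its second term is the error in the low-rank part, which grows as this fraction decreases.

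### 4.2 The Lower Bound

In this subsection, $2\le\rho\le cd/\log^2d$. We identify a symmetric matrix $x$ with its $N=d(d+1)/2$ entries on and above the diagonal, so that $\|x\|\le\|x\|_F\le\sqrt2\|x\|$.

Let $q$ be the largest power of two with $2q\le\rho$, and put $m=\lfloor d/(2q)\rfloor$. Choose disjoint index sets $\mathcal I,\mathcal J$ of size $mq$. Define $U,V\in\mathbb R^{d\times q}$, both with orthonormal columns, as follows.

- $U$ is supported on the rows in $\mathcal I$. There it consists of $m$ stacked copies of a $q\times q$ Hadamard matrix, divided by $\sqrt{mq}$.
- The columns of $V$ are the normalized indicators of a partition of $\mathcal J$ into $q$ sets of size $m$.

Put

$$Q=UV^T+VU^T,\qquad\mathcal L=\{BV^T+VB^T: B\text{ is supported on the rows in }\mathcal I,\ U^TB=0\}.$$

Then $\|Q\|_{\rm op}=1$, and the entries of $Q$ on $\mathcal I\times\mathcal J$ all have absolute value $\gamma_0=1/(m\sqrt q)$. An element of $\mathcal L$ has norm $\|B\|_F$ in $\mathbb R^N$, and $\mathcal L$ has dimension $k=(mq-q)q$, which lies between $\rho d/16$ and $\rho d/4$.

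Without the condition $U^TB=0$, the space has an orthonormal basis with disjoint supports and nonzero entries $m^{-1/2}$. The projection onto $\mathcal L$ therefore has diagonal entries at most $1/m\le12k/N$.

We may thus apply Theorem 3.4 to an orthonormal basis of $\mathcal L$, with $\kappa=3$, $\mu=12$ and $\theta^0=\lambda Q$. Denote the grid by $\mathcal G_\lambda$, and note that $D$ has the order of $\Psi$. Every grid point has rank at most $2q$. As $\lambda\to\infty$, its range converges to that of $Q$, whose projection has diagonal entries at most $1/m\le3\rho/(2d)$. Hence $\mathcal G_\lambda\subset\mathcal C(\rho,2)$ for large $\lambda$, and we obtain the following consequence.

**Corollary 4.3** *Let $2\le\rho\le cd/\log^2d$. For every convex function $\Omega$ on the symmetric matrices and every $t\ge0$, there is $\Theta\in\mathcal C(\rho,2)$ of rank at most $\rho$ with the following property. The least-norm solution of (1.2) with $y=\Theta+W$ has squared error at least $c\Psi$, with probability at least $1-6e^{-c\rho d}$.*

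In the Gaussian problem, and in the range of Theorem 4.2, no convex objective therefore improves on the order attained by $\Omega_\gamma$.

Corollary 4.3 does not yet apply to (1.1), whose outputs need not approach the least-norm solution of the limiting problem. We must verify the hypothesis of Theorem 3.4(b). A generic perturbation of the covariance matrix makes this possible.

For $P\succ0$, let $\mathcal S_P(y)$ be the solution set of (1.2) among symmetric matrices, with objective $\Omega_\gamma(PxP)$. Let $\mathcal K$ consist of the symmetric $Z$ with $\|Z\|_\infty\le\gamma$ and $\|Z\|_{\rm op}\le1$. By (2.1) and the minimax theorem, the optimal value is

$$v(P,y)=\min_{\|x-y\|_\infty\le t}\ \max_{Z\in\mathcal K}\ \langle Z,PxP\rangle=\max_{Z\in\mathcal K}\big\{\langle PZP,y\rangle-t\|PZP\|_1\big\},\tag{4.6}$$

where the inner product and $\|\cdot\|_1$ are those of full matrices. The next lemma uses the classical method of differentiating a saddle value; see [10].

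**Lemma 4.4** *For almost every $(P,y)$, the last maximum in (4.6) has a unique maximizer $Z$, and $ZPx+xPZ$ is the same for all $x\in\mathcal S_P(y)$.*

*Proof:* The function $v$ is locally Lipschitz, hence differentiable almost everywhere. At a point of differentiability, every maximizer satisfies $PZP=\nabla_yv$, so it is unique.

Let $F$ be symmetric, let $P_\varepsilon=P+\varepsilon F$, and let $Z_\varepsilon$ be a maximizer at $(P_\varepsilon,y)$. Compactness and uniqueness give $Z_\varepsilon\to Z$ as $\varepsilon\downarrow0$. For $x\in\mathcal S_P(y)$,

$$v(P_\varepsilon,y)\le\langle Z_\varepsilon,P_\varepsilon xP_\varepsilon\rangle,\qquad v(P,y)\ge\langle Z_\varepsilon,PxP\rangle.$$

Subtracting, dividing by $\varepsilon$ and passing to the limit, we obtain $\langle\nabla_Pv,F\rangle\le\langle ZPx+xPZ,F\rangle$. The same holds for $-F$. Therefore $ZPx+xPZ=\nabla_Pv$. □

**Lemma 4.5** *Fix a tuning. There is a neighborhood of $I$ such that, for all sufficiently large $\lambda$ and almost every $P$ in that neighborhood, $\mathcal S_P$ and $\mathcal G_\lambda$ satisfy the hypothesis of Theorem 3.4(b).*

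*Proof:* By Fubini's theorem, for almost every $P$ the conclusion of Lemma 4.4 holds for almost every $y$. Take such a pair. Suppose that $x,x'\in\mathcal S_P(y)$ are within $\sqrt D$ of $\theta,\theta'\in\mathcal G_\lambda$, respectively. Write

$$h=\theta-\theta'=BV^T+VB^T,\qquad x-x'=h+E,\qquad\|E\|\le2\sqrt D.$$

We must prove that $\|B\|_F\le6\sqrt D$.

Both $(x,Z)$ and $(x',Z)$ are saddle points of (4.6). In particular, $Z$ maximizes $\langle\cdot,PxP/\lambda\rangle$ over $\mathcal K$. As $\lambda\to\infty$ and $P\to I$, we have $PxP/\lambda\to Q$, uniformly over the points under consideration. By compactness, $Z$ is within $o(1)$ of a maximizer $Z^*$ of $\langle\cdot,Q\rangle$ over $\mathcal K$, with the same uniformity.

Suppose first that $\gamma<\gamma_0$. The matrix $(\gamma/\gamma_0)Q\in\mathcal K$ attains the upper bound $\gamma\|Q\|_1$. Every maximizer $Z^*$ must therefore equal $\gamma\operatorname{sign}Q$ on $\mathcal I\times\mathcal J$. Thus $PZP$ eventually has no zero entry there. Since $x$ and $x'$ both minimize $\langle PZP,\cdot\rangle$ over the cube, they agree on $\mathcal I\times\mathcal J$. As $h$ is supported on this block and its transpose, $\|B\|_F=\|h\|\le\|E\|\le2\sqrt D$.

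Suppose now that $\gamma\ge\gamma_0$. Then $Q\in\mathcal K$, so $\operatorname{tr}(V^TZ^*U)\ge q$. Together with $\|Z^*\|_{\rm op}\le1$, this forces $Z^*U=V$. Hence $PZU=V+o(1)$. Lemma 4.4 gives

$$(ZPh+hPZ)U=-(ZPE+EPZ)U.$$

Since $hU=0$ and $hV=B$, the left-hand side has Frobenius norm at least $(1-o(1))\|B\|_F$. The right-hand side has Frobenius norm at most $2\|P\|_{\rm op}\|E\|_F\le(4\sqrt2+o(1))\sqrt D$. As $4\sqrt2<6$, the assertion follows. □

We can now prove the lower bound for (1.1), with no rule for breaking ties.

**Theorem 4.6** *Let $2\le\rho\le cd/\log^2d$, and let $\mathcal T$ be a fixed set of at most $e^{c\rho d}$ tunings. There is a local sequence with $\operatorname{rank}\Delta\le\rho$ and limit in $\mathcal C(\rho,2)$ such that*

$$\limsup_{n\to\infty}\mathbb P\big(\|\hat\Delta-\Delta\|_F^2\le c\sigma^2\Psi\text{ for some tuning in }\mathcal T\text{ and some output}\big)\le6e^{-c\rho d}.$$

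*Proof:* Fix $\lambda$ large enough for Lemma 4.5 to apply to every tuning in $\mathcal T$, and for $\mathcal G_\lambda\subset\mathcal C(\rho,2)$. Choose $\Sigma^{(j)}\to I$ such that $P_j=(\Sigma^{(j)})^{-1}$ satisfies the conclusion of that lemma for all these tunings. For large $j$, the covariance of $(\Sigma^{(j)})^{1/2}W(\Sigma^{(j)})^{1/2}$ in $\mathbb R^N$ has its spectrum in $[1/3,3]$.

Sum the bound of Theorem 3.4(b) over $\mathcal T$. For each such $j$, some $\Theta\in\mathcal G_\lambda$ satisfies

$$\sum_{(\gamma,t)\in\mathcal T}\mathbb P_\Theta\big(\operatorname{dist}(\Theta,\mathcal S_{P_j}(y))\le\sqrt D\big)\le6|\mathcal T|e^{-k/16}\le6e^{-c\rho d},\tag{4.7}$$

provided $c\le1/512$. The grid is finite, so after passing to a subsequence we may use the same $\Theta$ for all $j$.

Let $\mathcal F=\{X:\|X-\Theta\|_F\le\sqrt D/2\}$. Suppose (2.2), with $\Sigma=\Sigma^{(j)}$, has a solution $X\in\mathcal F$. Its symmetric part $\bar X$ is also a solution in $\mathcal F$. Then $\Sigma^{(j)}\bar X\Sigma^{(j)}$ belongs to $\mathcal S_{P_j}(Y)$ and, for large $j$, is within $\sqrt D$ of $\Theta$.

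Now take $\Sigma_1=\Sigma^{(j)}$ and $\Sigma_2=\Sigma^{(j)}+\sigma\Theta$. By Lemma 2.1 and (4.7), there are increasing integers $n_j$ with the following property. For $n\ge n_j$, the matrix $\Sigma_2$ is positive definite, and the probability that some tuning has an output with $\hat\Delta/\sigma\in\mathcal F$ is at most $6e^{-c\rho d}+1/j$.

Use the $j$-th pair for $n_j\le n<n_{j+1}$. Then $\Delta=\sigma\Sigma_1^{-1}\Theta\Sigma_2^{-1}$ has rank at most $\rho$, and $\Delta/\sigma\to\Theta$. For large $n$, the inequality $\|\hat\Delta-\Delta\|_F\le\sigma\sqrt D/3$ implies $\hat\Delta/\sigma\in\mathcal F$. Since $D$ has the order of $\Psi$, the proof is complete. □

The sequences in Theorem 4.6 are easy for other methods. If $\operatorname{rank}\Theta\le\rho$, a best rank-$\rho$ approximation $X_\rho$ of $\Theta+W$ satisfies

$$\|X_\rho-\Theta\|_F^2\le2\rho\,(2\|W\|_{\rm op})^2,$$

which is $O(\rho d)$ with high probability. Truncating the spectrum of $\hat\Sigma_2-\hat\Sigma_1$ therefore gives asymptotic squared error $O(\sigma^2\rho d)$. The model (1.1) loses a factor of order at least $\sqrt{d/\rho}/\log(d/\rho)$.

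## 5 An Example with a Large Tolerance

Analyses of Dantzig selectors usually choose the tolerance above the noise level, so that the true parameter is feasible. We show that this choice is far from optimal here.

Consider (2.2) with $\Sigma=I$ and any $\gamma>0$. Let $\Theta=\lambda\mathbf 1\mathbf 1^T$ with $\lambda\ge t/2$, and suppose $\|W\|_\infty\le t/2$. This event has probability at least $1-1/d$ when $t\ge C\sqrt{\log d}$.

The matrix $(\lambda-t/2)\mathbf 1\mathbf 1^T$ is feasible. Put $\beta=\min\{\gamma,1/d\}$. Then $\Omega_\gamma(\mathbf 1\mathbf 1^T)\le\beta d^2$, and $Z=\beta\mathbf 1\mathbf 1^T$ is admissible in (2.1). Every solution therefore satisfies

$$\beta\sum_{i,j}\hat X_{ij}\le\Omega_\gamma(\hat X)\le\beta d^2(\lambda-t/2).$$

The entries of $\Theta-\hat X$ have average at least $t/2$, and so $\|\hat X-\Theta\|_F^2\ge t^2d^2/4$. By Lemma 2.1, the model (1.1) with this tolerance has asymptotic squared error of order at least $\sigma^2d^2\log d$. On the same example, the tuning of Theorem 4.2 gives $O(\sigma^2d^{3/2}/\log d)$.

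## 6 Conclusions

We have shown that an entrywise constraint limits the accuracy of every convex objective on incoherent subspaces in Gaussian noise, when ties are broken by least norm. An accurate solution can have only a few nearly active constraints, and these carry too little information to locate the signal. Balancing the two effects gives the geometric mean $\sqrt{kN}$, divided by a logarithm. For the QDA model of [11], over the class $\mathcal C(\rho,\mu)$ with $\rho,\mu\ge2$ and $\mu^2\rho^3\le cd$, the resulting order $\rho^{1/2}d^{3/2}/(n\log d)$ is exact.

The Gaussian results are nonasymptotic. The results for (1.1) take $n\to\infty$ first and concern covariance matrices approaching the identity. We have not determined how large $n$ must be for this limit to be accurate, or the exact error for general covariance matrices.

## References

[1] A. Agarwal, S. Negahban and M. J. Wainwright, *Noisy matrix decomposition via convex relaxation: Optimal rates in high dimensions*, Ann. Statist., 40 (2012).

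[2] P. Alquier, V. Cottet and G. Lecué, *Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions*, Ann. Statist., 47 (2019).

[3] A. S. Bandeira and R. van Handel, *Sharp nonasymptotic bounds on the norm of random matrices with independent entries*, Ann. Probab., 44 (2016).

[4] S. Boucheron, G. Lugosi and P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[5] T. T. Cai and L. Zhang, *A convex optimization approach to high-dimensional sparse quadratic discriminant analysis*, Ann. Statist., 49 (2021).

[6] G. Calafiore and M. C. Campi, *Uncertain convex programs: Randomized solutions and confidence levels*, Math. Program., 102 (2005).

[7] E. J. Candès and Y. Plan, *Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements*, IEEE Trans. Inform. Theory, 57 (2011).

[8] E. J. Candès and T. Tao, *The Dantzig selector: Statistical estimation when p is much larger than n*, Ann. Statist., 35 (2007).

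[9] M. Celentano and A. Montanari, *Fundamental barriers to high-dimensional regression with convex penalties*, Ann. Statist., 50 (2022).

[10] E. G. Gol'shtein, Theory of Convex Programming, American Mathematical Society, 1972.

[11] B. He, H. Liu, J. Lu and X. Yuan, *Application of the strictly contractive Peaceman-Rachford splitting method to multi-block separable convex programming*, manuscript, May 2014.

[12] M. Ledoux and M. Talagrand, Probability in Banach Spaces, Springer, 1991.

[13] P. Massart, *About the constants in Talagrand's concentration inequalities for empirical processes*, Ann. Probab., 28 (2000).

[14] P. Miłoś and R. Peled, *Delocalization of two-dimensional random surfaces with hard-core constraints*, Comm. Math. Phys., 340 (2015).

[15] S. Na, M. Kolar and O. Koyejo, *Estimating differential latent variable graphical models with applications to brain connectivity*, Biometrika, 108 (2021).

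[16] C.-E. Pfister, *On the symmetry of the Gibbs states in two dimensional lattice systems*, Comm. Math. Phys., 79 (1981).

[17] T. Richthammer, *Translation-invariance of two-dimensional Gibbsian point processes*, Comm. Math. Phys., 274 (2007).

[18] V. N. Vapnik, The Nature of Statistical Learning Theory, Springer, 1995.

[19] Y. Zhang, M. J. Wainwright and M. I. Jordan, *Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators*, Electron. J. Stat., 11 (2017).

[20] S. D. Zhao, T. T. Cai and H. Li, *Direct estimation of differential networks*, Biometrika, 101 (2014).
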